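# Multiphase Opinion Investment Is EXPTIME-Hard under Hard Budgets, and Polynomial under Average Budgets with Bounded Investments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two camps invest in the nodes of a social network over $T$ phases of Friedkin–Johnsen dynamics, and a camp's influence on a node grows with the node's current bias towards it. Dhamal, Ben-Ameur, Chahed, and Altman introduced this game, analyzed two phases, and asked about more. We study it when $T$ is part of the input, the weights are nonnegative, and the camps commit to their plans simultaneously. With the original hard budgets, deciding whether the value of the game is nonnegative is EXPTIME-hard, even for unit budgets. So, unconditionally, no polynomial time algorithm decides it. Approximating the value to an error given in binary is PSPACE-hard, and on some networks every equilibrium mixes $2^{\Omega(T)}$ plans. In contrast, suppose that the investment per node and phase is at most one, and that the budgets hold only in expectation or are replaced by linear prices. Then an exact Nash equilibrium can be computed in time polynomial in $T$ and the size of the network. In this equilibrium, each camp ranks the node–phase pairs and draws a single random cutoff.

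## 1 Introduction

Election and marketing campaigns run in rounds, and each round starts from the opinions that the previous one left behind. People also listen more readily to a side that they already favor. An early investment therefore does two things: it moves opinions, and it changes how effective the later investments of both sides will be.

Dhamal, Ben-Ameur, Chahed, and Altman [1], [2] modeled this as a zero-sum game on top of the Friedkin–Johnsen dynamics [3]. A good camp maximizes the sum of the final opinions, a bad camp minimizes it, and each divides a budget among nodes and phases. If a camp's influence does not depend on the biases, the objective is linear and any number of phases is easy. For bias-dependent influence, their analysis covers two phases, and the general case is posed as a direction in [1].

We show that the answer depends on what a budget means. If a camp may never overspend, the game can simulate every exponential time computation. This happens although each camp makes just one decision, the network is the same in all phases, and all weights are nonnegative. If investments are bounded and a camp must meet its budget only on average, the game can be solved exactly in polynomial time. The investment bound holds automatically in our hard instances. Since $\mathrm P\ne\mathrm{EXPTIME}$, the separation between the two budget rules needs no complexity assumption.

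## 2 Related Work

The closest works are [1] and its sequel [2]. For two phases, they give a polynomial time algorithm for one camp and a linear programming procedure for two camps. We use their model and their nonnegativity assumptions, but none of their algorithmic results.

Several intervention problems for a single planner in the Friedkin–Johnsen model are NP-hard [4], [5]. Competitive targeting is studied in [6], [7], and the allocation of one advertiser's budget over time in [8], [9]. Gentil and Bhaya [10] consider competing controllers who look one step ahead. Having exponentially many allocations does not by itself make a zero-sum game hard, as the polynomial time algorithm for Colonel Blotto shows [11].

Exact evaluation is EXPTIME-hard for zero-sum games whose payoff is an arbitrary Boolean circuit [12], [13]. Here the payoff is generated by averaging, and the players may split money continuously. Our reduction borrows three ideas: the Motzkin–Straus description of cliques by a quadratic program [14], the encoding of Horn implications as linear inequalities [15], and the parity masks of secret sharing.

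Our algorithm uses the Lovász extension [16]. Jost and Zhang [17] prove a minimax identity for the two-sided extension of a function that is submodular in one argument and supermodular in the other. Farzin et al. [18] treat submodular–concave problems. The new point here is that the multiphase game has this structure.

To our knowledge, the complexity of the bias-dependent game with an arbitrary number of phases has not been determined in the literature. Our contributions, all for nonnegative weights, are the following.

- Under hard budgets, deciding whether the value is nonnegative is EXPTIME-hard. Approximating it is PSPACE-hard at exponentially small error and NP-hard at inverse polynomial error (Theorem 1).
- Under hard budgets, every equilibrium may need exponentially many plans (Theorem 1).
- With bounded investments and average budgets or linear prices, an exact equilibrium in threshold strategies can be computed in polynomial time (Theorem 2).
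- With bounded investments, this gives approximate equilibria for large hard budgets on networks made of separate communities (Corollary 1).

## 3 Model

### 3.1 Parameters

There are $n$ nodes and $T$ phases. Node $i$ has an initial opinion $v_i^0$. It gives weight $w_{ii}^0$ to its bias, $w_{ij}$ to the opinion of node $j$, and a total of $\theta_i$ to the camps. Throughout, we assume

$$
w_{ii}^0,\,w_{ij},\,\theta_i\ge0,\qquad |v_i^0|\le1,\qquad w_{ii}^0+\sum_jw_{ij}+\theta_i\le1,\qquad\sum_jw_{ij}<1. \tag{1}
$$

The data are rational numbers in binary, and $T$ is given in unary. We write $\Delta=(\mathbf I-\mathbf w)^{-1}=\sum_{\ell\ge0}\mathbf w^\ell$, and $\circ$ for the entrywise product.

### 3.2 Opinion Update Rule

In phase $p$, the good and bad camps invest $x_i^{(p)}\ge0$ and $y_i^{(p)}\ge0$ in node $i$. The node's weighted bias is $u_i^{(p)}=w_{ii}^0v_i^{(p-1)}$, where $v_i^{(0)}=v_i^0$. As in [1], it gives the camps the weights $\theta_i(1+u_i^{(p)})/2$ and $\theta_i(1-u_i^{(p)})/2$. The phase ends in the steady state

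$$
\mathbf v^{(p)}=\Delta\Big(\mathbf u^{(p)}+\tfrac12\boldsymbol\theta\circ\mathbf J^{(p)}\Big),\qquad J_i^{(p)}=x_i^{(p)}\big(1+u_i^{(p)}\big)-y_i^{(p)}\big(1-u_i^{(p)}\big). \tag{2}
$$

## 4 Problem Formulation

A *slot* is a pair $e=(i,p)$ of a node and a phase, and $t(e)=p$. A *plan* assigns an investment to every slot. The camps choose plans $\mathbf x$ and $\mathbf y$ simultaneously, and may randomize. The good camp receives $U(\mathbf x,\mathbf y)=\sum_iv_i^{(T)}$, and the bad camp receives $-U$.

**Hard budgets.** Every plan satisfies $\sum_ex_e\le k_g$ or $\sum_ey_e\le k_b$, respectively. This is the game of [1]. The payoff is continuous and the plan sets are compact, so a mixed equilibrium exists [19]. We denote the value by $V$.

**Average budgets.** Every investment lies in $[0,1]$, and the strategies satisfy $\mathbb E\sum_ex_e\le k_g$ and $\mathbb E\sum_ey_e\le k_b$.

Let $\Gamma=\operatorname{diag}(\mathbf w^0)\Delta$. Unrolling (2) gives

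$$
u_e=c_e+\sum_{f:\,t(f)<t(e)}K_{ef}J_f,\qquad U=U_0+\sum_f\rho_fJ_f, \tag{3}
$$

where $U_0=U(\mathbf0,\mathbf0)$ and, for $e=(i,p)$ and $f=(j,q)$,

$$
c_e=\big(\Gamma^{p-1}(\mathbf w^0\circ\mathbf v^0)\big)_i,\qquad K_{ef}=\tfrac{\theta_j}2(\Gamma^{p-q})_{ij},\qquad\rho_f=\tfrac{\theta_j}2\big(\mathbf1^\top\Delta\Gamma^{T-q}\big)_j. \tag{4}
$$

Up to the factor $\theta_j/2$, the number $\rho_f$ is the multiphase Katz centrality of [1].

**Lemma 1.** *The payoff $U$ is affine in each of the vectors $\mathbf x^{(p)}$ and $\mathbf y^{(p)}$ separately, and*

$$
\frac{\partial U}{\partial x_f}=(1+u_f)\beta_f,\qquad\frac{\partial U}{\partial y_f}=-(1-u_f)\beta_f,\qquad\beta_f=\rho_f+\sum_{e:\,t(e)>t(f)}\beta_e(x_e+y_e)K_{ef}. \tag{5}
$$

*When all investments lie in $[0,1]$, all opinions lie in $[-1,1]$, and $U$ is supermodular in $\mathbf x$ and submodular in $\mathbf y$.*

*Proof.* The update (2) is affine in the previous opinions for fixed investments, and affine in the investments for fixed previous opinions. This gives the first claim. Equation (5) is the chain rule applied to (3).

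If the opinions before a phase lie in $[-1,1]$, then $|J_i|\le2$, and so $|u_i+\theta_iJ_i/2|\le1-\sum_jw_{ij}$. Since $\Delta\ge0$ and $\Delta(\mathbf I-\mathbf w)\mathbf1=\mathbf1$, the next opinions lie in $[-1,1]$.

Hence $1\pm u_f\ge0$. The number $u_f$ depends only on earlier investments, while $\beta_f$ is a polynomial with nonnegative coefficients in later ones. Differentiating (5) with respect to a slot $e$ with $t(e)\ge t(f)$ gives $\partial^2U/\partial x_e\partial x_f\ge0$ and $\partial^2U/\partial y_e\partial y_f\le0$. ∎

## 5 The Case of Hard Budgets

**Theorem 1.** *The following hold for the game with hard budgets under (1), even when $k_g=k_b=1$ and all nodes have the same weight $w_{ii}^0$.*

1. *Deciding whether $V\ge0$ is EXPTIME-hard under polynomial time many-one reductions.*
2. *Approximating $V$ within an additive error $1/M$ is PSPACE-hard if $M$ is given in binary, and NP-hard if $M$ is given in unary.*
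3. *For every $m\ge2$, there is an instance with $n,T=O(m)$ in which every equilibrium strategy of the good camp has at least $2^m$ plans in its support.*

We first build a network with prescribed values of (4) on selected slots. We then use these slots to encode a matrix game of exponential size. The main difficulty is that the value of this matrix game can be far smaller than the unwanted terms of the payoff. Those terms must therefore cancel exactly.

### 5.1 Prescribing the Interactions

A *letter system* is a set $\mathcal L$ of $L$ letters. Each letter $e$ has a phase $t(e)\in\{1,\dots,T\}$ and an owner $s_e$, which is $+1$ for the good camp and $-1$ for the bad camp. Each camp owns at least one letter in every phase, so $L\ge2T$. Each pair with $t(e)>t(f)$ has a rational *interaction* $\chi_{ef}\in[-\frac12,\frac12]$. For a rational $\varepsilon>0$, put

$$
\kappa=\varepsilon^2,\qquad c=\frac1{64T^2},\qquad\alpha_t=1-\frac{2\kappa(T-t)}T.
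$$

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Given a letter system and $\varepsilon\le L^{-C_0}$, we can construct in polynomial time a network with $4L$ nodes that satisfies (1) and has a common $w_{ii}^0$. Each letter $e$ is a slot of phase $t(e)$ in this network, and:*

*(a) $U_0=0$, and for letters $e,f$ we have $c_e=s_ec$, $\rho_e=\varepsilon\alpha_{t(e)}$, and $K_{ef}=\kappa(1+\chi_{ef})$ when $t(e)>t(f)$.*

*(b) With unit budgets, every plan of a camp is weakly dominated by a plan that invests only in that camp's letters.*

*Proof.* The notation $O^*(\cdot)$ hides a fixed polynomial in $L$. All nodes have $w_{ii}^0=\lambda=1-1/(4T)$, so $\lambda^T\ge3/4$.

Each letter $e$ gets its own node, also written $e$, and is identified with the slot $(e,t(e))$. This node listens only to the nodes of letters with earlier phases. It has two *followers*, each of which listens only to $e$, with weight $F_e/2$. Followers have $\theta=0$ and initial opinion $0$. We also add $L$ isolated nodes with $\theta=0$.

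*Timing.* The followers will make node $e$ most valuable in phase $t(e)$. Define

$$
\bar F_t=\frac1{3T+t-\frac32},\qquad h_t(q)=\lambda^{T-q}\big(1+(T-q+1)\bar F_t\big).
$$

Then $\bar F_t\le2/(5T)$, $h_t(t)\in[\frac34,\frac32]$, and

$$
\frac{h_t(q-1)}{h_t(q)}=\frac{1-1/(4T)}{1-1/(4T+t-q+\frac12)}.
$$

So $h_t$ increases up to $q=t$ and decreases afterwards. Evaluating the ratio at $q=t$ and $q=t+1$ gives

$$
h_t(q)\le(1-2c)\,h_t(t)\qquad(q\ne t). \tag{6}
$$

Set $\theta_e=2\varepsilon/h_{t(e)}(t(e))$.

*Edges between letters.* Let $W$ be the block of $\mathbf w$ on the letter nodes. The corresponding block of $\Delta^d$ is $D^d$, where $D=(\mathbf I-W)^{-1}$. For $d=t(e)-t(f)>0$, the requirement on $K_{ef}$ reads

$$
d\,w_{ef}+\sum_{\ell\ge2}\binom{d+\ell-1}{\ell}(W^\ell)_{ef}=\varepsilon\lambda^{-d}\,h_{t(f)}(t(f))\,(1+\chi_{ef}). \tag{7}
$$

The sum involves only edges with phase gap less than $d$, so we can solve (7) in order of increasing $d$. The right side lies in $[3\varepsilon/8,3\varepsilon]$. If the weights found so far lie in $[0,3\varepsilon]$, the sum lies between $0$ and $\sum_{\ell\ge2}(3\varepsilon TL)^\ell=O^*(\varepsilon^2)$. Hence $w_{ef}\in[0,3\varepsilon]$ too. In particular, $D^d=\mathbf I+O^*(\varepsilon)$ for $d\le T$.

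Let $Z$ be the product of $T!$ and the denominators of the right sides of (7). By induction on $d$, the number $Z^{2d-1}w_{ef}$ is an integer. So the weights have polynomial length.

*Follower weights.* For a letter node $f$, a phase $q$, and $d=T-q+1$, Equation (4) gives

$$
\rho_{(f,q)}=\frac{\theta_f}2\lambda^{T-q}\Big(\sum_e(D^d)_{ef}+\sum_eF_e\sum_{\ell=1}^d(D^\ell)_{ef}\Big). \tag{8}
$$

At $q=t(f)$, we need the bracket to equal $\alpha_q(1+d\bar F_q)$. This is a linear system for the $F_e$. Its matrix is within $O^*(\varepsilon)$ of a diagonal matrix with entries $d\ge1$. It therefore has a unique solution, and $F_e=\bar F_{t(e)}+O^*(\varepsilon)$. Thus $0<F_e/2<1-\lambda$, as (1) requires. The letter nodes also meet the weight constraints, since their weights other than $\lambda$ total $O^*(\varepsilon)$.

*Initial opinions.* The requirement on $c_e$ is $(D^{t(e)-1}\mathbf v^0)_e=s_ec\lambda^{-t(e)}$. This system has matrix $\mathbf I+O^*(\varepsilon)$, and its solution satisfies $|v_e^0|\le2c$. Without investments, the opinions of letter nodes and followers stay in $[-2c,2c]$. So $|c_{(e,q)}|\le2c$ for all $q$, and these nodes contribute at most $6cL$ to $U_0$ in absolute value. A common initial opinion of absolute value at most $8c$ on the isolated nodes makes $U_0=0$. This proves (a).

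*Domination.* For all slots, the numbers $K_{ef}$ and $\rho_f$ are $O^*(\varepsilon)$. By (3), (5), and (8), at every pair of feasible plans,

$$
\frac{\partial U}{\partial x_{(e,q)}}=\varepsilon\,\frac{h_{t(e)}(q)}{h_{t(e)}(t(e))}\,\big(1+c_{(e,q)}\big)+O^*(\varepsilon^2).
$$

The leading term is $\varepsilon(1+c)$ on the good camp's letters and $\varepsilon(1-c)$ on the bad camp's. By (6), it is at most $\varepsilon(1-2c)(1+2c)<\varepsilon$ on the other slots of letter nodes. The derivative is zero at nodes with $\theta=0$. So moving money from any other slot to one of its own letters helps the good camp against every $\mathbf y$. The argument for the bad camp uses $1-c_{(e,q)}$ instead. ∎

From now on, the budgets are $1$ and each camp invests only in its own letters. Let $z_e$ be the investment in letter $e$. Then (3) becomes $J_e=z_e\big(s_e(1+c)+\sum_fK_{ef}J_f\big)$. Iterating, we get

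$$
\widetilde U:=\frac U{\varepsilon(1+c)}=\sum_{(e_1,\dots,e_\ell)}s_{e_1}\,\alpha_{t(e_\ell)}\,\kappa^{\ell-1}\prod_{i=1}^\ell z_{e_i}\prod_{i=1}^{\ell-1}\big(1+\chi_{e_{i+1}e_i}\big). \tag{9}
$$

The sum runs over *chains*, that is, nonempty sequences of letters with strictly increasing phases.

A *simple plan* selects one letter of the camp in each phase and invests only in the selected letters. Any plan can be *rounded* to a random simple plan. Independently in each phase, select a letter with probability proportional to its investment, and give it the whole amount of that phase. If the amount is zero, select a fixed letter. By Lemma 1, rounding preserves the expected payoff against every opposing plan. So it suffices to consider deviations to simple plans.

### 5.2 Encoding an Equality Game

An *equality game* $G$ is given by integers $m\ge2$ and $R\ge1$, rationals $\gamma_1,\dots,\gamma_R\in[-1,1]$, and Boolean circuits that define sets $\mathcal A\subseteq(\{0,1\}^m)^R$ and $\mathcal B\subseteq\{0,1\}^m$. The maximizer picks $a=(a_1,\dots,a_R)\in\mathcal A$ and the minimizer picks $b\in\mathcal B$. The payoff is

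$$
G(a,b)=\sum_r\gamma_r\,[a_r=b].
$$

Fix a rational $\eta\in(0,\frac12]$. Let $G^\pm$ be the same game with coefficients $\gamma_r\pm\eta|\gamma_r|$. We turn $G$ into a letter system as follows.

**Variables.** The good camp has the bits $a_{r,l}$ of $a$ and *masks* $\mu_{r,l}\in\{\pm1\}$, for $r\le R$ and $l\le m$. Take a circuit of fan-in two which checks that $a\in\mathcal A$ and that $\prod_l\mu_{r,l}=1$ for each $r$. Add one variable for each gate. The camp's *constraints* say that each gate is evaluated correctly and that the output is true. Each constraint involves at most three variables and is satisfiable on its own.

The bad camp likewise has bits $b_l$, masks $\nu_{r,l}$, and gate variables. Its constraints express $b\in\mathcal B$ and $\prod_l\nu_{r,l}=1$ for each $r$.

**Phases and letters.** Every letter is an assignment to a few of its owner's variables.

- For $1\le r\le R$ and $0\le l\le m$, there is a phase $\tau(r,l)=lR+r$. The good camp's letters in it are all assignments to $a_{r,l'}$ and $\mu_{r,l'}$, for $l'\in\{l,l+1\}\cap\{1,\dots,m\}$. The bad camp's letters are all assignments to $b_{l'}$ and $\nu_{r,l'}$, for the same $l'$.
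- After these, there is one phase for each constraint. Its owner's letters are the satisfying assignments of the constraint. The other camp has one letter, the empty assignment.

Thus $T$ is linear in $Rm$ and the circuit sizes, and $L\le32T$.

**Interactions.** If two letters of the same camp, in different phases, disagree on a variable, their interaction is $-\frac12$.

For $1\le l\le m$, a *link of type $(r,l)$* is a pair of letters $f$ and $e$ in phases $\tau(r,l-1)$ and $\tau(r,l)$, with the following owners. For odd $l$, the good camp owns $f$ and the bad camp owns $e$. For even $l$, the owners are reversed. The two letters together assign all the variables in

$$
\chi_{ef}=\tfrac12\,\gamma_{r,l}\,\mu_{r,l}\,\nu_{r,l}\,[a_{r,l}=b_l], \tag{10}
$$

where $\gamma_{r,1}=\gamma_r$ and $\gamma_{r,l}=1$ for $l>1$. All remaining interactions are $0$.

We apply Lemma 2 with $\varepsilon=(\eta/L)^C$, for a sufficiently large absolute integer constant $C$, and put

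$$
\delta=\frac\eta{8T^2},\qquad\Lambda=\frac{(\kappa/2)^m}{T^{m+1}},\qquad\Lambda'=\varepsilon(1+c)\Lambda.
$$

The construction takes time polynomial in the encoding lengths of $G$ and $\eta$. Since $\Lambda\le\kappa^2$ and $R\le T$, we have

$$
2R\Lambda\le\kappa\delta^2/8. \tag{11}
$$

### 5.3 Deviations from Honest Play

The bad camp *plays $b\in\mathcal B$ honestly* as follows. It draws its masks uniformly subject to $\prod_l\nu_{r,l}=1$ for each $r$, and evaluates the gates. In each phase, it invests $1/T$ in the letter that agrees with the resulting assignment. Honest play of $a\in\mathcal A$ by the good camp is defined in the same way.

Write the amounts of a simple plan as $1/T+d_t$, so that $\sum_td_t\in[-1,0]$. The plan is *faithful* if its selected letters agree pairwise and $\|\mathbf d\|_2\le\delta$. The letters of a faithful plan form an assignment that satisfies all of the camp's constraints. So a faithful plan encodes an element of $\mathcal A$ or $\mathcal B$.

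Let $\bar U$ be the sum (9) with all interactions replaced by $0$. It depends only on the amounts spent in each phase. The numbers $\alpha_t$ were chosen to make equal spending an exact saddle point of $\bar U$.

**Lemma 3.** *If the bad camp spends $1/T$ in every phase and the good camp spends $1/T+d_t$ in phase $t$, then $\bar U\le-\frac\kappa4\|\mathbf d\|_2^2$. With the roles exchanged, $\bar U\ge\frac\kappa4\|\mathbf d\|_2^2$.*

*Proof.* Let $I_t$ be the total of the chains ending in phase $t$, without the factor $\alpha_t$. Let $S_t=\sum_{q\le t}I_q$. Then

$$
I_t=d_t+\kappa\,(d_t+2/T)\,S_{t-1}.
$$

Since $\sum_t(T-t)I_t=\sum_tS_{t-1}$, we obtain

$$
\bar U=\sum_t\alpha_tI_t=\sum_td_t+\kappa\sum_td_tS_{t-1}.
$$

The numbers $d_t+2/T$ are nonnegative and sum to at most $2$. Hence $\max_t|S_t|\le2\|\mathbf d\|_1$ and $|S_t-\sum_{q\le t}d_q|\le4\kappa\|\mathbf d\|_1$. With $\bar d=\sum_td_t$, this gives

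$$
\bar U\le\bar d+\tfrac\kappa2\big(\bar d^{\,2}-\|\mathbf d\|_2^2\big)+4\kappa^2T\|\mathbf d\|_2^2\le-\tfrac\kappa4\|\mathbf d\|_2^2,
$$

because $\bar d\in[-1,0]$ and $\kappa\le1/(16T)$. Exchanging the camps' amounts changes the sign of $\bar U$. ∎

**Lemma 4.** *Suppose that one camp plays honestly and the other uses a simple plan.*

*(a) If the plan is not faithful, then $\mathbb E\widetilde U\le-\kappa\delta^2/8$ when it is the good camp's, and $\mathbb E\widetilde U\ge\kappa\delta^2/8$ when it is the bad camp's.*

*(b) If the plan is faithful and the camps encode $a$ and $b$, then*

$$
\mathbb E\widetilde U=\bar U+\Lambda\sum_r\omega_r\gamma_r\,[a_r=b]\qquad\text{for some }\omega_r\in[1-\eta,1+\eta].
$$

*Proof.* Let the bad camp be the honest one. The constants in $O(\cdot)$ below are absolute.

(a) The total investment is at most $2$. So chains with three or more letters contribute $O(\kappa^2)$ to both $\widetilde U$ and $\bar U$. Chains with one letter contribute equally to both. A chain $(f,e)$ contributes $\kappa s_f\alpha_{t(e)}z_ez_f\chi_{ef}$ to $\widetilde U-\bar U$.

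Two honest letters have interaction $0$. A link has expected interaction $0$, since $m\ge2$ makes each mask $\nu_{r,l}$ uniform. Only disagreeing pairs of the good camp remain. By Lemma 3 and $\alpha_t\ge\frac12$,

$$
\mathbb E\widetilde U\le-\frac\kappa4\Big(\|\mathbf d\|_2^2+\sum_{\text{disagreeing }\{e,f\}}z_ez_f\Big)+O(\kappa^2).
$$

Either $\|\mathbf d\|_2>\delta$, or some disagreeing pair has $z_ez_f\ge(1/T-\delta)^2\ge\delta^2$. So the bracket is at least $\delta^2$. The error term is at most $\kappa\delta^2/8$ by the choice of $C$.

(b) Among the selected letters, only links have nonzero interaction, and there is exactly one link of each type. Expand the last product in (9) as a sum over sets $Q$ of consecutive pairs of the chain. The terms with $Q=\emptyset$ add up to $\bar U$.

Any other nonzero term has $Q$ consisting of links. It depends on the honest camp's randomness only through the factor $\prod_{(r,l)\in Q}\nu_{r,l}$. Masks with different $r$ are independent, and any $m-1$ masks with the same $r$ are independent and uniform. So the term has expectation zero unless, for every $r$, the set $Q$ contains all or none of the links $(r,1),\dots,(r,m)$.

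The set $Q$ cannot contain both $(r,1)$ and $(r',1)$ with $r<r'$. Indeed, a chain that steps from phase $r$ directly to phase $R+r$ has no letter in phase $r'$. So a surviving $Q$ consists of the $m$ links of a single $r$. Both mask products equal $1$, so by (10) these links contribute the factor $(\kappa/2)^m\gamma_r[a_r=b]$.

Now sum over all chains containing these links. The $m+1$ linked letters contribute $T^{-(m+1)}$ times at most $T$ factors $1+Td_t$. Each factor is within $\eta/(8T)$ of $1$, so their product is within $\eta/4$ of $1$. The first linked letter belongs to the good camp. Hence the sum over the part of the chain before it, including the sign $s_{e_1}$, is $1+O(\kappa)$. The sum over the part after the last linked letter, including the factor $\alpha$, is also $1+O(\kappa)$. This gives $|\omega_r-1|\le\eta$.

When the good camp is honest, we average over $\mu$ instead of $\nu$. In (a), the disagreeing pairs then have $s_f=-1$, and we use the second half of Lemma 3. The rest is unchanged. ∎

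**Lemma 5.** *If $\mathcal A$ and $\mathcal B$ are nonempty, then $\operatorname{val}(G^-)\le V/\Lambda'\le\operatorname{val}(G^+)$.*

*Proof.* Let the bad camp draw $b$ from an optimal strategy of $G^+$ and play it honestly. By Lemmas 3 and 4(b), a faithful plan gets $\mathbb E\widetilde U\le\Lambda\operatorname{val}(G^+)$. By Lemma 4(a) and (11), any other simple plan gets at most $-2R\Lambda\le\Lambda\operatorname{val}(G^+)$. Lemma 2(b) and rounding extend the bound to all plans. For the lower bound, let the good camp draw $a$ from an optimal strategy of $G^-$, and argue in the same way. ∎

### 5.4 Proof of Theorem 1

**Exact value.** Fix a language in EXPTIME and an input. The standard computation table of a one-tape machine for it has rows $0,\dots,H-1$ and columns indexed modulo $H$, where $\log H$ is polynomial in the input length. Entries of row $0$ are computable in polynomial time. Each later entry is a fixed function $\phi$ of the three nearest entries in the previous row. We may assume that the input is accepted exactly when entry $(H-1,0)$ is a symbol $\mathsf{acc}$.

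A *claim* is a triple $(i,j,\sigma)$. It is *true* if entry $(i,j)$ equals $\sigma$. Code the claims as $m$-bit strings, let $\mathcal B$ be their set, and let $\bot$ be a string outside $\mathcal B$. Put $b^*=(H-1,0,\mathsf{acc})$. The set $\mathcal A$ consists of the tuples $(a_1,\bot,\bot,\bot,b^*)$ with $a_1$ a true claim about row $0$, and all tuples

$$
\big((i,j,\phi(\sigma,\sigma',\sigma'')),\ (i-1,j-1,\sigma),\ (i-1,j,\sigma'),\ (i-1,j+1,\sigma''),\ b^*\big),\qquad i\ge1.
$$

Circuits for both sets can be built in polynomial time. Take

$$
\gamma=\Big(1,-\tfrac1{12},-\tfrac1{12},-\tfrac1{12},-\tfrac1{12H^2}\Big),\qquad\eta=\tfrac12.
$$

Suppose that the input is accepted. For each cell, exactly one tuple has $a_1$ about that cell and contains only true claims and $\bot$. Let the maximizer choose uniformly among these $H^2$ tuples. A false $b$ gives payoff $0$. A true $b$ equals $a_1$ with probability $H^{-2}$, and equals each of $a_2,a_3,a_4$ with probability at most $H^{-2}$. Its expected payoff in $G^-$ is thus at least $(\frac12-\frac38-\frac18)H^{-2}=0$. By Lemma 5, $V\ge0$.

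Suppose that the input is rejected. Let the minimizer choose among the false claims, giving each claim about row $i$ a probability proportional to $36^{-i}$. If $a_1$ is false, then one of $a_2,a_3,a_4$ is false and has $36$ times its probability. As $\frac32-\frac{36}{24}=0$, the first four terms of $G^+$ have nonpositive total expectation for every $a\in\mathcal A$. The last term has a fixed negative expectation, because $b^*$ is false. By Lemma 5, $V<0$. This proves part 1.

**Approximation.** Take a polynomial space machine with initial configuration $X_0$ and successor map $\operatorname{next}$. We may assume that it accepts exactly when it is in a fixed configuration $X_{\rm acc}$ at time $H-1$, where $\log H$ is polynomial. A claim $(i,X)$ now says that the configuration at time $i$ is $X$. Again $\mathcal B$ is the set of claims, and $b^*=(H-1,X_{\rm acc})$. Let $\mathcal A$ consist of $((0,X_0),\bot,b^*)$ and all tuples $((i,\operatorname{next}(X)),(i-1,X),b^*)$ with $1\le i<H$. Take $\gamma=(1,-1,-1/H)$.

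If the input is accepted, the uniform distribution on the $H$ tuples of the actual run gives payoff $0$ against every $b$. If it is rejected, the uniform distribution on false claims holds the maximizer to at most $-g$, where $g=2^{-m}/H$. This is because a false $a_1$ forces a false $a_2$, and $b^*$ is false.

For $\eta=g/12$, the entries of $G^\pm$ are within $g/4$ of those of $G$. Lemma 5 gives $V\ge-\Lambda'g/4$ in the first case and $V\le-3\Lambda'g/4$ in the second. The number $\Lambda'g$ has polynomial length, which proves PSPACE-hardness.

For NP-hardness, take $R=1$, $\gamma_1=0$, $\eta=\frac12$, and $\mathcal B=\{0,1\}^m$. Let $\mathcal A$ be the set of satisfying assignments of a formula. If $\mathcal A\ne\emptyset$, then $V=0$ by Lemma 5. Otherwise the good camp has no faithful plan, and Lemma 4(a) gives $V\le-\varepsilon\kappa\delta^2/8$. This gap is inverse polynomial, which completes part 2.

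**Size of the support.** Take $R=1$, $\gamma_1=1$, $\eta=\frac12$, and $\mathcal A=\mathcal B=\{0,1\}^m$. Then $n,T=O(m)$, and $V\ge\Lambda'2^{-m-1}>0$ by Lemma 5.

Consider any plan $\mathbf x$. Replace it by a dominating plan from Lemma 2(b), and round that plan. Let $a^*_l$ be a most likely value of bit $l$ in the letter selected in phase $\tau(1,l-1)$. This defines a string $a^*(\mathbf x)$.

Let the bad camp honestly play some $b\ne a^*(\mathbf x)$, and choose $l$ with $b_l\ne a_l^*$. Let $\pi\le\frac12$ be the probability that the letter selected in phase $\tau(1,l-1)$ gives bit $l$ the value $b_l$. The rounded plan is faithful and encodes $b$ with probability at most $\pi$.

The letter of phase $\tau(1,l)$ also assigns bit $l$, and it is selected independently. So the two letters disagree with probability at least $\min\{\pi,1-\pi\}=\pi$. By Lemmas 3 and 4 and by (11),

$$
\mathbb E\widetilde U\le\pi\big(\tfrac32\Lambda-\kappa\delta^2/8\big)\le0.
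$$

If a mixed strategy uses fewer than $2^m$ plans, some $b$ differs from all their strings $a^*(\mathbf x)$. Honest play of that $b$ holds the strategy to at most $0<V$. This proves part 3. ∎

**Remark 1.** The margin certified in the proof of part 1 is doubly exponentially small, which is why part 2 is stated separately. Theorem 1 does not rule out approximation within a fixed constant error, and it says nothing about a fixed number of phases. We do not claim that the exact problem belongs to EXPTIME.

## 6 The Case of Average Budgets

With unit hard budgets, every investment already lies in $[0,1]$. So, on the instances of Theorem 1, the game of this section differs only in taking the budget constraints in expectation.

For $\bar{\mathbf x}\in[0,1]^{nT}$, the *threshold strategy* $\operatorname{Th}(\bar{\mathbf x})$ draws one uniform $\xi\in(0,1]$. It invests $1$ in each slot with $\bar x_e\ge\xi$, and nothing elsewhere. It has mean $\bar{\mathbf x}$ and uses at most $nT+1$ nested plans.

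**Theorem 2.** *Under (1), with investments in $[0,1]$ and average budgets, the game has a Nash equilibrium in threshold strategies. Such an equilibrium, with rational probabilities, can be computed exactly in time polynomial in $T$ and the length of the data. The same holds if each camp also pays given rational prices per unit invested in each slot.*

Taking $k_g=k_b=nT$ gives the game with prices and no budgets.

*Proof.* We use two known facts.

*(L)* [16]. Let $g$ be supermodular on $\{0,1\}^{nT}$. For an ordering $\sigma$ of the slots, let $\ell_\sigma$ be the affine function that agrees with $g$ on the indicator vectors of the $nT+1$ initial segments of $\sigma$. Then $\ell_\sigma\ge g$ on $\{0,1\}^{nT}$. Consequently, every random $0/1$ vector $X$ with mean $\bar{\mathbf x}$ satisfies

$$
\mathbb E\,g(X)\le\min_\sigma\ell_\sigma(\bar{\mathbf x})=\mathbb E\,g(\operatorname{Th}(\bar{\mathbf x})). \tag{12}
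$$

The minimum is attained by sorting $\bar{\mathbf x}$ in decreasing order.

*(E)* [20, Theorem 6.4.9, applied to the hypograph]. Let $\varphi$ be the minimum of finitely many affine functions of polynomial encoding length. Suppose that, at any rational point, one attaining the minimum can be found in polynomial time. Then $\varphi$ can be maximized exactly in polynomial time over an explicitly given rational polytope.

*Existence.* Let $P_g=\{\bar{\mathbf x}\in[0,1]^{nT}:\sum_e\bar x_e\le k_g\}$, and define $P_b$ likewise. With independent thresholds, put

$$
\widehat U(\bar{\mathbf x},\bar{\mathbf y})=\mathbb E\,U\big(\operatorname{Th}(\bar{\mathbf x}),\operatorname{Th}(\bar{\mathbf y})\big).
$$

Averaging preserves supermodularity and submodularity. So, by Lemma 1 and (12), the continuous function $\widehat U$ is concave in $\bar{\mathbf x}$ and convex in $\bar{\mathbf y}$. By the minimax theorem [21], it has a saddle point $(\bar{\mathbf x}^*,\bar{\mathbf y}^*)$ on $P_g\times P_b$.

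Consider any feasible deviation of the good camp, with mean $\bar{\mathbf x}\in P_g$. Round the coordinates of its plan independently to $0$ or $1$, preserving their means. The payoff is affine in each coordinate, so its expectation is unchanged. By (12), the deviation earns at most $\widehat U(\bar{\mathbf x},\bar{\mathbf y}^*)\le\widehat U(\bar{\mathbf x}^*,\bar{\mathbf y}^*)$ against $\operatorname{Th}(\bar{\mathbf y}^*)$. The same argument applies to the bad camp. So the two threshold strategies form an equilibrium.

*Computation.* By (3), the values of $U$ at $0/1$ plans can be computed in polynomial time, and they have a common denominator of polynomial length. For a fixed rational $\bar{\mathbf x}$, facts (L) and (E) therefore let us minimize $\widehat U(\bar{\mathbf x},\cdot)$ over $P_b$.

The orderings of the slots divide $P_b$ into polytopes, on each of which $\widehat U(\bar{\mathbf x},\cdot)$ is affine. Let $\mathcal V$ be the set of their vertices. It does not depend on $\bar{\mathbf x}$, and its members have polynomial length. One linear program, over a polytope containing the minimizer, gives a minimizer in $\mathcal V$.

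It follows that $\varphi(\bar{\mathbf x})=\min_{\bar{\mathbf y}\in P_b}\widehat U(\bar{\mathbf x},\bar{\mathbf y})$ is the minimum of finitely many affine functions of polynomial length. There is one for each $\bar{\mathbf y}\in\mathcal V$ and each ordering $\sigma$ in (12). We find one attaining the minimum by computing $\bar{\mathbf y}$ as above and sorting $\bar{\mathbf x}$. So (E) gives a maximizer $\bar{\mathbf x}^*$ of $\varphi$ on $P_g$. The symmetric computation gives $\bar{\mathbf y}^*$, and by the minimax theorem the two form a saddle point.

*Prices.* For price vectors $\mathbf p_g$ and $\mathbf p_b$, the utilities are $U-\mathbf p_g^\top\mathbf x$ and $-U-\mathbf p_b^\top\mathbf y$. This game has the same equilibria as the zero-sum game with payoff $U-\mathbf p_g^\top\mathbf x+\mathbf p_b^\top\mathbf y$. The linear terms preserve every property used above. ∎

A threshold strategy may overspend by a large amount. When the network consists of separate communities, independent thresholds make the total spending concentrate.

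**Corollary 1.** *Assume (1), investments in $[0,1]$, and hard budgets. Suppose that every weakly connected component has at most $s$ nodes, and that $\min\{k_g,k_b\}\ge sT/\zeta^3$ for a rational $\zeta\in(0,1)$. Then we can compute in polynomial time a description of feasible strategies from which neither camp gains more than $8\zeta n$ by deviating.*

*Proof.* Let $\bar{\mathbf x}^*$ and $\widehat V$ be the good camp's mean plan and the value from Theorem 2. Independently in each component, the good camp invests nothing with probability $\zeta$, and otherwise follows $\operatorname{Th}(\bar{\mathbf x}^*)$ with a fresh threshold. The payoff is a sum over components, and opinions lie in $[-1,1]$. So this earns at least $\widehat V-2\zeta n$ against every feasible plan.

Each component receives at most $sT$. The total spending thus has mean at most $(1-\zeta)k_g$ and variance at most $sTk_g$. By Chebyshev's inequality, it exceeds $k_g$ with probability at most $sT/(\zeta^2k_g)\le\zeta$. In that event, the camp invests nothing instead. The resulting strategy is feasible and guarantees $\widehat V-4\zeta n$. The bad camp can likewise hold the payoff to $\widehat V+4\zeta n$. ∎

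## 7 Conclusion

We studied the bias-dependent investment game with nonnegative weights and an arbitrary number of phases. In this game, a camp's own investments reinforce one another. Under hard budgets, this reinforcement can force a camp to spell out a consistent assignment. As a result, evaluating the game is EXPTIME-hard and equilibria can require exponentially many plans. With bounded investments and average budgets, the same reinforcement makes nested plans optimal, and an exact equilibrium can be found in polynomial time.

Our hard instances use directed networks, and it would be useful to know whether symmetric weights are as hard. We also leave open a matching upper bound for the exact problem with hard budgets, and a combinatorial algorithm to replace the ellipsoid method in Theorem 2.
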